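# A Short Proof of the Penalized GMM Rate for Inference on Functionals of Nonparametric IV Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main results of Bakhitov (2026): the convergence rate of the penalized GMM (PGMM) estimator of a Riesz representer, and the asymptotic normality of the resulting debiased estimator. The GMM criterion is already small at a sparse approximation of the representer, so it never has to be expanded. The rate follows from one deterministic lemma and Hoeffding's inequality, without first-order conditions, a bound on the score, or auxiliary population programs. The argument needs weaker assumptions than the original and admits any fixed positive multiple of the sampling error rate as the penalty. It also covers two-step diagonal weights and nonlinear functionals.

## 1. Introduction

Average derivatives, policy effects and elasticities are functionals of a structural function that is often identified only through instruments. Flexible estimators of that function are regularized, and their bias passes to the functional. The bias can be removed with an estimate of the functional's Riesz representer. Bakhitov (2026), hereafter B26, estimates the representer by $\ell_1$-penalized GMM. The central result of that paper, Theorem 1, is that this estimator converges at the rate $\bar s\lambda_n$, where $\bar s$ is the size of a sparse approximation and $\lambda_n$ is the penalty. Theorem 3 of B26 deduces root-$n$ inference from it.

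In this paper, we prove both theorems by a more direct route. The original proof of the rate takes eight lemmas. It defines two population programs, shows that the solution of the second is sparse and approximates the representer, and bounds the sample score at that solution by expanding triple matrix products. It then bounds an empirical restricted eigenvalue and runs the usual Lasso argument.

One observation makes these steps unnecessary. In a Lasso regression, the loss at the true coefficient is of order one, so the square has to be expanded and the cross term controlled. In GMM, the residuals are sample means. The loss at the sparse approximation is therefore already $O_p(\bar s\lambda_n^2)$, and the triangle inequality is accurate enough. Comparing two values of the criterion gives Lemma A.1, and the theorem follows by inserting orders of magnitude. Appendix A.1 contains the entire proof of the rate.

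The paper draws on two literatures. The first is debiased machine learning. The orthogonal moment is due to Ichimura and Newey (2022), and the use of a Lasso minimum distance estimator for the representer to Chernozhukov, Newey and Singh (2022). Caner and Kock (2018) analyze Lasso GMM under exact sparsity through a score bound and an empirical restricted eigenvalue. The proof in B26 combines the methods of these last two papers. More recently, Wu, Sun and Xiao (2026) obtain a PGMM rate for panel data under different conditions, and Chen, Cheng and Fang (2026) estimate the representer by Riesz regression. Our passage from the rate to normality is the standard cross-fitting argument of Chernozhukov et al. (2018, 2022) and Chernozhukov, Newey and Singh (2023). We write it out in full and claim no novelty for it.

The second literature is sparse regularization with small deterministic noise, and the ingredients of Lemma A.1 come from there. Comparing criterion values and then maximizing over the fitted residual is the method of Grasmair, Haltmeier and Scherzer (2008, Proposition 8), who build on Hofmann et al. (2007). Our splitting of the $\ell_1$ error is the one used with the robust null space property (Foucart and Rauhut, 2013, Section 4.3). Absorbing an entrywise matrix error into the $\ell_1$ norm is familiar from van de Geer and Bühlmann (2009). Our contribution is to show that PGMM, with its estimated design, estimated weights and approximation error, is a small-noise problem of this kind.

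Section 2 defines the estimators. Section 3 states the rate, Sections 4 and 5 treat inference, and Section 6 concludes. Proofs are in Appendix A. Appendix B has three remarks on the assumptions, none of which is used in the proofs.

**Notation.** We write $|x|_1$, $\|x\|$ and $\|x\|_\infty$ for the $\ell_1$, Euclidean and maximum norms of a vector. The vector $x_S$ equals $x$ on $S$ and zero elsewhere. For matrices, $\|A\|_\infty=\max_{j,k}|A_{jk}|$ and $\|A\|_{\ell_\infty}=\max_j\sum_k|A_{jk}|$. For conformable $A$ and $x$, a $q\times q$ matrix $B$, and $v\in\mathbb R^q$, these definitions give

$$
\|Ax\|_\infty\le\|A\|_\infty|x|_1,\qquad |v'Bv|/q\le\|B\|_{\ell_\infty}\|v\|_\infty^2. \tag{1}
$$

For a function, $\|f\|^2=\int f^2\,dF_0$, where $F_0$ is the law of one observation and estimated functions are held fixed. One constant $C\ge1$, independent of $n$, serves in all assumptions.

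## 2. Debiased estimation under endogeneity

### 2.1. Model and functional

We observe $n$ independent copies of $W=(Y,X,Z)$, where

$$
Y=\gamma_0(X)+u,\qquad \mathbb E[u\mid Z]=0.
$$

Let $T\gamma=\mathbb E[\gamma(X)\mid Z]$. The target is $\theta_0=\mathbb E[m(W,\gamma_0)]$. Until Section 5, $m$ is linear in $\gamma$ and has a Riesz representer $\alpha_0\in L_2(Z)$:

$$
\mathbb E[m(W,\gamma)]=\mathbb E[\alpha_0(Z)\gamma(X)]\quad\text{for all }\gamma\in L_2(X). \tag{2}
$$

### 2.2. The PGMM estimator

Take dictionaries $b(Z)\in\mathbb R^p$ and $d(X)\in\mathbb R^q$, which may change with $n$, where $q\ge\max\{p,2\}$. Put

$$
G=\mathbb E[d(X)b(Z)'],\qquad M=\big(\mathbb E[m(W,d_j)]\big)_{j\le q},
$$

and let $\hat G$ and $\hat M$ be the corresponding sample means. By (2), $M=\mathbb E[d(X)\alpha_0(Z)]$.

A symmetric positive semi-definite weight matrix $\hat\Omega$ defines the seminorm $|v|_{\hat\Omega}=(v'\hat\Omega v/q)^{1/2}$. For $\lambda_n>0$, the PGMM estimator is $\hat\alpha=b'\hat\rho$, where

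$$
\hat\rho\in\operatorname*{argmin}_{\rho\in\mathbb R^p}\ |\hat M-\hat G\rho|_{\hat\Omega}^2+2\lambda_n|\rho|_1. \tag{3}
$$

The criterion is continuous and coercive, so a minimizer exists. Any measurable choice will do.

### 2.3. The debiased estimator

Split the sample into a fixed number $L$ of folds $I_\ell$, with sizes $n_\ell$ such that $n_\ell/n\to1/L$. From the data outside $I_\ell$, compute an estimator $\hat\gamma_\ell$ of $\gamma_0$ and the PGMM estimator $\hat\alpha_\ell=b'\hat\rho_\ell$. Assumptions on estimated objects then refer to each training sample. With

$$
\psi(W,\theta,\gamma,\alpha)=m(W,\gamma)-\theta+\alpha(Z)[Y-\gamma(X)],
$$

define $\hat\theta$ and $\hat V$ by

$$
\sum_{\ell=1}^L\sum_{i\in I_\ell}\psi(W_i,\hat\theta,\hat\gamma_\ell,\hat\alpha_\ell)=0,
\qquad
\hat V=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\psi(W_i,\hat\theta,\hat\gamma_\ell,\hat\alpha_\ell)^2 .
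$$

Finally, let $\psi_0(W)=\psi(W,\theta_0,\gamma_0,\alpha_0)$ and $V=\mathbb E[\psi_0(W)^2]$.

## 3. Convergence of the PGMM estimator

To ease comparison, assumptions and theorems carry the numbers of their counterparts in B26.

**Assumption 1.** *For some non-random matrices $\Omega$ with $\|\Omega\|_{\ell_\infty}\le C$, we have $\|\hat\Omega-\Omega\|_{\ell_\infty}=O_p(\sqrt{\log q/n})$.*

**Assumption 2.** *Almost surely, $\|b(Z)\|_\infty\le C$ and $\|d(X)\|_\infty\le C$.*

B26 words its boundedness conditions as holding with probability approaching one, but uses them as almost sure bounds, for instance to bound the expectation $G$. We state them in the form in which they are used.

**Assumption 3.** *$\|\hat M-M\|_\infty=O_p(\varepsilon_n^M)$ for a sequence $\varepsilon_n^M\to0$.*

Set $\varepsilon_n=\max\{\sqrt{\log q/n},\,\varepsilon_n^M\}$.

**Assumption 4.** *Some $\bar\rho\in\mathbb R^p$, with support $S$ of size $\bar s\ge1$, satisfies $\|\alpha_0-b'\bar\rho\|^2\le C\bar s\varepsilon_n^2$ and $|\bar\rho|_1\le C$.*

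In B26, the bound on $|\bar\rho|_1$ is a standing condition stated just before Theorem 1.

**Assumption 5.** *There is a constant $c>0$ such that*

$$
\delta'G'\Omega G\delta/q\ge c\|\delta_S\|^2\quad\text{whenever }|\delta_{S^c}|_1\le3|\delta_S|_1 .
$$

This is the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009) at the single set $S$. B26 imposes it on all index sets up to a given size, and also bounds the largest eigenvalue of $G'\Omega G/q$.

**Theorem 1.** *Let Assumptions 1–5 hold, with $\varepsilon_n=O(\lambda_n)$ and $\bar s\lambda_n\to0$. Then*

$$
|\hat\rho-\bar\rho|_1=O_p(\bar s\lambda_n)\qquad\text{and}\qquad\|\hat\alpha-\alpha_0\|=O_p(\bar s\lambda_n).
$$

This contains Theorem 1 of B26, which requires $\varepsilon_n=o(\lambda_n)$ and Assumption 6 below. We also do without two conditions that enter in the appendix of that paper: bounded eigenvalues of $\mathbb E[b(Z)b(Z)']$, and an $\ell_1$ bound on an auxiliary population minimizer.

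**Assumption 6.** *Almost surely, $\max_{j\le q}|m(W,d_j)|\le C$.*

Under Assumption 6, Hoeffding's inequality allows $\varepsilon_n=\sqrt{\log q/n}$. Theorem 1 then covers any fixed positive multiple of $\sqrt{\log q/n}$ as the penalty. B26 recommends this form in practice, although the condition $\varepsilon_n=o(\lambda_n)$ excludes it.

Now consider two-step weighting. Let $g_j(W,\rho)=m(W,d_j)-d_j(X)b(Z)'\rho$. Write $\sigma_j^2(\rho)$ and $\hat\sigma_j^2(\rho)$ for the population and sample means of $g_j(W,\rho)^2$. The diagonal weight matrix is $\hat\Omega^d=\operatorname{diag}(\hat\sigma_j^{-2}(\tilde\rho))$, where $\tilde\rho$ solves (3) with the identity weight.

**Theorem 2.** *Let Assumptions 2–6 hold, where $\Omega$ is diagonal with entries in $(0,C]$, and let $\min_j\sigma_j(\bar\rho)$ be bounded away from zero. If $\varepsilon_n=O(\lambda_n)$ and $\bar s\lambda_n\to0$, the conclusions of Theorem 1 hold for $\hat\Omega=\hat\Omega^d$.*

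B26 imposes non-degeneracy at an auxiliary vector instead of at $\bar\rho$. Appendix B.1 shows that the two versions are equivalent under that paper's hypotheses. The original proof of Theorem 2 uses the bound $\|\hat G\|_\infty=O_p(\sqrt{\log q/n})$, which is incompatible with Assumption 5. Our proof does not need that step.

## 4. Inference for linear functionals

The remaining conditions concern the moment function and the estimator of $\gamma_0$.

**Assumption 7.** *Almost surely, $|\alpha_0(Z)|\le C$ and $\mathbb E[u^2\mid Z]\le C$. Also, $\|m(\cdot,\gamma_0)\|<\infty$.*

**Assumption 8.** *$\|m(\cdot,\hat\gamma_\ell)-m(\cdot,\gamma_0)\|+\|\hat\gamma_\ell-\gamma_0\|=o_p(1)$.*

**Assumption 9.** *$\|T(\hat\gamma_\ell-\gamma_0)\|=O_p(\kappa_n^\gamma)$ for a sequence $\kappa_n^\gamma\to0$.*

**Assumption 10.** *$\sqrt n\,\bar s\lambda_n\kappa_n^\gamma\to0$.*

Thus $\hat\gamma_\ell$ needs a rate only in the projected norm.

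**Theorem 3.** *Let the hypotheses of Theorem 1 or of Theorem 2 hold, together with Assumptions 7–10. Then*

$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,V)\qquad\text{and}\qquad\hat V\xrightarrow{p}V.
$$

The two cases are Theorem 3 and Corollary 1 of B26.

## 5. Nonlinear functionals

Now let $m(W,\gamma)$ have a Gateaux derivative $D(W,\gamma,\zeta)$ that is linear in the direction $\zeta$. In place of (2), suppose that $\mathbb E[D(W,\gamma_0,\zeta)]=\mathbb E[\alpha_0(Z)\zeta(X)]$ for all $\zeta\in L_2(X)$. Take $L\ge3$, and let $\hat\gamma_{\ell,\ell'}$ use the data outside $I_\ell\cup I_{\ell'}$. The moment vectors become

$$
M_j=\mathbb E[D(W,\gamma_0,d_j)],\qquad
\hat M_{\ell j}=\frac1{n-n_\ell}\sum_{\ell'\ne\ell}\sum_{i\in I_{\ell'}}D(W_i,\hat\gamma_{\ell,\ell'},d_j).
$$

The next two conditions are required for all $\gamma$ in a fixed $L_2$ ball around $\gamma_0$.

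**Assumption 11.** *For every $j\le q$, $|D(W,\gamma,d_j)|\le C$ almost surely and $|\mathbb E[D(W,\gamma,d_j)]-M_j|\le C\|\gamma-\gamma_0\|$.*

**Assumption 12.** *$|\mathbb E[m(W,\gamma)-m(W,\gamma_0)-D(W,\gamma_0,\gamma-\gamma_0)]|\le C\|\gamma-\gamma_0\|^2$.*

**Assumption 13.** *The errors $\|\hat\gamma_\ell-\gamma_0\|$ and $\|\hat\gamma_{\ell,\ell'}-\gamma_0\|$ are each $O_p(\kappa_n^\gamma)$ and $o_p(n^{-1/4})$.*

**Theorem 4.** *Put $\varepsilon_n=\max\{\sqrt{\log q/n},\kappa_n^\gamma\}$. Let Assumptions 1, 2, 4, 5, 7, 8 and 10–13 hold, with $\varepsilon_n=O(\lambda_n)$ and $\bar s\lambda_n\to0$. Then the conclusions of Theorem 3 hold.*

B26 takes $\kappa_n^\gamma$ to be the larger term in $\varepsilon_n$. Its statement of Theorem 4 omits Assumption 8, but its proof uses that assumption, and Appendix B.2 shows that it cannot be dropped. We do not treat two-step weights for nonlinear functionals, which are the subject of Corollary 2 of B26.

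## 6. Conclusion

The PGMM rate rests on two facts: the criterion is small at the sparse approximation, and the population moments satisfy a restricted eigenvalue condition on its support. One inequality combines them, and the inference results follow by cross-fitting.

The second fact is demanding. Because the criterion is divided by $q$, a fixed constant $c$ in Assumption 5, here or in B26, forces $\bar s$ to stay bounded. Our proofs make no use of this, and Appendix B.3 gives the rate when $c$ tends to zero. We leave open whether its dependence on $c$ is sharp.

## Appendix A. Proofs of results

We use Hoeffding's (1963) inequality: the mean of $n$ i.i.d. variables in $[-B,B]$ differs from its expectation by more than $x$ with probability at most $2\exp(-nx^2/(2B^2))$. By a union bound, for fixed $B$ the largest deviation among at most $q^2$ such means is $O_p(\sqrt{\log q/n})$.

### A.1. Convergence of the PGMM estimator

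**Lemma A.1.** *Let $\bar\rho$ have support $S$ of size $\bar s$, and let Assumption 5 hold. Let $\omega\ge0$ satisfy $v'(\Omega-\hat\Omega)v/q\le\omega\|v\|_\infty^2$ for all $v\in\mathbb R^q$. Put*

$$
K=3\sqrt{\bar s/c},\qquad r=|\hat M-\hat G\bar\rho|_{\hat\Omega},\qquad
\eta=\|\hat\Omega\|_{\ell_\infty}^{1/2}\|\hat G-G\|_\infty+\omega^{1/2}\|G\|_\infty .
$$

*Then every solution of (3), with any penalty $\lambda>0$, satisfies*

$$
(1-K\eta)\,|\hat\rho-\bar\rho|_1\le\frac{(r+K\lambda/2)^2}{\lambda}.
$$

*Proof.* Let $\delta=\hat\rho-\bar\rho$ and $t=|\hat M-\hat G\hat\rho|_{\hat\Omega}$. Since $\bar\rho$ vanishes outside $S$ and $\hat\rho$ minimizes (3),

$$
2|\delta_{S^c}|_1-2|\delta_S|_1\le2|\hat\rho|_1-2|\bar\rho|_1\le(r^2-t^2)/\lambda. \tag{A.1}
$$

We also have

$$
3|\delta_S|_1-|\delta_{S^c}|_1\le K(r+t+\eta|\delta|_1). \tag{A.2}
$$

This is trivial if the left side is negative. Otherwise Assumption 5 applies to $\delta$. Using $|\delta_S|_1\le\sqrt{\bar s}\,\|\delta_S\|$, then the definition of $\omega$, and then the triangle inequality with (1), we get

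$$
\frac{3|\delta_S|_1}{K}\le(\delta'G'\Omega G\delta/q)^{1/2}
\le|G\delta|_{\hat\Omega}+\omega^{1/2}\|G\delta\|_\infty
\le|\hat G\delta|_{\hat\Omega}+\eta|\delta|_1 .
$$

As $\hat G\delta$ is the difference of the two residual vectors, $|\hat G\delta|_{\hat\Omega}\le r+t$. This proves (A.2).

The left sides of (A.1) and (A.2) add up to $|\delta|_1$. Therefore

$$
(1-K\eta)|\delta|_1\le\frac{r^2-t^2}{\lambda}+K(r+t)
=\frac{(r+K\lambda/2)^2-(t-K\lambda/2)^2}{\lambda},
$$

and we drop the last square. ∎

#### Proof of Theorem 1

The hypotheses give $\bar s\varepsilon_n\to0$. By (1), we may take $\omega=\|\hat\Omega-\Omega\|_{\ell_\infty}$. Assumption 1 gives $\omega=O_p(\varepsilon_n)$ and $\|\hat\Omega\|_{\ell_\infty}=O_p(1)$. Assumption 2 and Hoeffding's inequality give $\|G\|_\infty\le C^2$ and $\|\hat G-G\|_\infty=O_p(\varepsilon_n)$. Hence

$$
K\eta=O_p(\sqrt{\bar s\varepsilon_n})=o_p(1).
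$$

Since $M-G\bar\rho=\mathbb E[d(X)\{\alpha_0(Z)-b(Z)'\bar\rho\}]$, inequality (1) and Assumptions 2–4 give

$$
r\le\|\hat\Omega\|_{\ell_\infty}^{1/2}\Big(\|\hat M-M\|_\infty+C\|\alpha_0-b'\bar\rho\|+\|\hat G-G\|_\infty|\bar\rho|_1\Big)=O_p(\sqrt{\bar s}\,\varepsilon_n).
$$

Lemma A.1 now yields $|\hat\rho-\bar\rho|_1=O_p(\bar s\varepsilon_n^2/\lambda_n+\bar s\lambda_n/c)=O_p(\bar s\lambda_n)$. Finally,

$$
\|\hat\alpha-\alpha_0\|\le C|\hat\rho-\bar\rho|_1+\|b'\bar\rho-\alpha_0\|=O_p(\bar s\lambda_n).\qquad∎
$$

### A.2. The diagonal weight matrix

#### Proof of Theorem 2

Since $v'\Omega v\le C\|v\|^2$, Assumption 5 also holds for every fixed positive multiple of the identity, with a different $c$. Theorem 1 with the identity weight therefore gives $|\tilde\rho-\bar\rho|_1=o_p(1)$. By the triangle inequality for the sample $L_2$ norm,

$$
\max_j|\hat\sigma_j(\tilde\rho)-\hat\sigma_j(\bar\rho)|\le C^2|\tilde\rho-\bar\rho|_1=o_p(1).
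$$

Also $|g_j(W,\bar\rho)|\le C+C^3$, so Hoeffding's inequality gives $\max_j|\hat\sigma_j^2(\bar\rho)-\sigma_j^2(\bar\rho)|=o_p(1)$.

Thus, with probability tending to one, all diagonal entries of $\hat\Omega^d$ lie in a fixed interval $[a_1,a_2]\subset(0,\infty)$. On this event, Lemma A.1 applies with $\Omega=a_1I$ and $\omega=0$, and $\|\hat\Omega^d\|_{\ell_\infty}\le a_2$. The bounds on $K\eta$ and $r$ in the proof of Theorem 1 hold as before, and so do its conclusions. ∎

### A.3. Asymptotic properties of the debiased estimator

#### Proof of Theorem 3

Let $h_\ell=\hat\gamma_\ell-\gamma_0$ and

$$
\begin{aligned}
\Delta_\ell(W)&=\psi(W,\theta_0,\hat\gamma_\ell,\hat\alpha_\ell)-\psi_0(W)\\
&=m(W,\hat\gamma_\ell)-m(W,\gamma_0)-\hat\alpha_\ell(Z)h_\ell(X)+[\hat\alpha_\ell(Z)-\alpha_0(Z)]u .
\end{aligned}
$$

Theorem 1 or 2 gives $|\hat\rho_\ell|_1=O_p(1)$ and $\|\hat\alpha_\ell-\alpha_0\|=O_p(\bar s\lambda_n)$. By Assumptions 2, 7 and 8,

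$$
\|\Delta_\ell\|\le\|m(\cdot,\hat\gamma_\ell)-m(\cdot,\gamma_0)\|+C|\hat\rho_\ell|_1\|h_\ell\|+C\|\hat\alpha_\ell-\alpha_0\|=o_p(1). \tag{A.3}
$$

By (2), $\mathbb E[u\mid Z]=0$, and Assumptions 9 and 10,

$$
\Big|\int\Delta_\ell\,dF_0\Big|=\Big|\int(\alpha_0-\hat\alpha_\ell)\,Th_\ell\,dF_0\Big|
\le\|\hat\alpha_\ell-\alpha_0\|\,\|Th_\ell\|=o_p(n^{-1/2}). \tag{A.4}
$$

Consider

$$
\xi_\ell=\Big(\frac1{\sqrt n}\sum_{i\in I_\ell}\Delta_\ell(W_i)\Big)^2+\frac1n\sum_{i\in I_\ell}\Delta_\ell(W_i)^2 .
$$

Given the data outside $I_\ell$, the variables $\Delta_\ell(W_i)$, $i\in I_\ell$, are i.i.d. The conditional mean of $\xi_\ell$ is therefore at most $\mu_\ell=2\|\Delta_\ell\|^2+n(\int\Delta_\ell\,dF_0)^2$, which is $o_p(1)$ by (A.3) and (A.4). For each $x>0$, Markov's inequality and bounded convergence give $\mathbb P(\xi_\ell>x)\le\mathbb E[\min\{1,\mu_\ell/x\}]\to0$. Summing over the $L$ folds,

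$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_p(1).
$$

The variable $\psi_0(W)$ has mean zero and, by Assumption 7, finite variance. The central limit theorem gives the first claim.

For the second, note that $\psi(W,\hat\theta,\hat\gamma_\ell,\hat\alpha_\ell)=\psi_0(W)+\Delta_\ell(W)-(\hat\theta-\theta_0)$. By the triangle inequality,

$$
\Big|\hat V^{1/2}-\Big(\frac1n\sum_{i=1}^n\psi_0(W_i)^2\Big)^{1/2}\Big|
\le\Big(\sum_{\ell=1}^L\xi_\ell\Big)^{1/2}+|\hat\theta-\theta_0|=o_p(1).
$$

The law of large numbers completes the proof. ∎

#### Proof of Theorem 4

With probability tending to one, all estimators of $\gamma_0$ lie in the ball of Assumptions 11 and 12. Condition on the data used by $\hat\gamma_{\ell,\ell'}$, and suppose that this estimator lies in the ball. The variables $D(W_i,\hat\gamma_{\ell,\ell'},d_j)$, $i\in I_{\ell'}$, are then i.i.d. and bounded by $C$. Their expectation is within $C\|\hat\gamma_{\ell,\ell'}-\gamma_0\|$ of $M_j$. Applying Hoeffding's inequality and averaging over $\ell'$ gives

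$$
\|\hat M_\ell-M\|_\infty=O_p(\sqrt{\log q/n}+\kappa_n^\gamma)=O_p(\varepsilon_n).
$$

We still have $M=\mathbb E[d(X)\alpha_0(Z)]$, so the proof of Theorem 1 applies unchanged.

The proof of Theorem 3 uses linearity only in (A.4). By Assumption 12, that bound now gains a term $C\|h_\ell\|^2$, which is $o_p(n^{-1/2})$ by Assumption 13. Since $\|Th_\ell\|\le\|h_\ell\|=O_p(\kappa_n^\gamma)$, the rest of that proof also applies. ∎

## Appendix B. Remarks on the assumptions

### B.1. Non-degeneracy in Theorem 2

For a positive semi-definite $\Omega$ with $\|\Omega\|_{\ell_\infty}\le C$ that satisfies Assumption 5, B26 defines

$$
\rho_L\in\operatorname*{argmin}_v\ |M-Gv|_\Omega^2+2\varepsilon_n|v|_1,\qquad
\rho_\star\in\operatorname*{argmin}_v\ |G\rho_L-Gv|_\Omega^2+2\varepsilon_n|v_{S^c}|_1 .
$$

It assumes that $\min_j\sigma_j(\rho_\star)$ is bounded away from zero and that $\bar s^2\lambda_n\to0$.

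Lemma A.1 with population inputs and $\eta=0$ gives $|\rho_L-\bar\rho|_1=O(\bar s\varepsilon_n)$. The lemma also applies to the second program, because the outer inequality in (A.1) remains true when only $S^c$ is penalized. There $r=|G(\rho_L-\bar\rho)|_\Omega=O(\bar s\varepsilon_n)$, so $|\rho_\star-\bar\rho|_1=O(\bar s^2\varepsilon_n)=o(1)$. Since $|\sigma_j(\rho_\star)-\sigma_j(\bar\rho)|\le C^2|\rho_\star-\bar\rho|_1$, non-degeneracy at $\rho_\star$ and at $\bar\rho$ are equivalent for large $n$.

### B.2. Assumption 8 in Theorem 4

Let $X=Z$ be uniform on $[0,1]$, and let $Y$ be an independent random sign, so that $\gamma_0=0$. Take $m(W,\gamma)=\gamma(X)+Y\gamma(0)$. Then $\alpha_0=1$, $\theta_0=0$ and $V=1$.

Choose $b=1$, $d=(1,1)'$, $\hat\Omega=I$, $\lambda_n=n^{-1/4}$ and $\hat\gamma=\mathbf 1_{[0,1/n]}$. Every hypothesis of Theorem 4 except Assumption 8 holds, with $\kappa_n^\gamma=n^{-1/2}$. However, $\hat\alpha_\ell\xrightarrow{p}1$ and $\hat\gamma(0)=1$, so

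$$
\sqrt n\,\hat\theta=\frac2{\sqrt n}\sum_{i=1}^nY_i+o_p(1)\xrightarrow{d}\mathcal N(0,4).
$$

### B.3. The size of the restricted eigenvalue

Let $\Omega$ be symmetric with $\|\Omega\|_{\ell_\infty}\le C$, so that its eigenvalues are at most $C$. Let $\tilde b$ collect the $\bar s$ entries of $b$ indexed by $S$. By Assumption 5, all $\bar s$ singular values of $\mathbb E[d\,\tilde b']$ are at least $\sqrt{cq/C}$. If $P\Sigma Q'$ is its thin singular value decomposition, Assumption 2 gives

$$
\bar s\sqrt{cq/C}\le\operatorname{tr}\Sigma=\mathbb E[(P'd)'(Q'\tilde b)]\le C^2\sqrt{q\bar s}.
$$

Hence $c\bar s\le C^5$, and growing sparsity requires $c=c_n\to0$.

The proof of Theorem 1 already covers this case. If Assumptions 1–5 hold with $c=c_n\le1$ and $\bar s\varepsilon_n/c_n\to0$, then $K\eta=O_p(\sqrt{\bar s\varepsilon_n/c_n})=o_p(1)$. For any sequence $\lambda_n>0$, the same lines give

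$$
\|\hat\alpha-\alpha_0\|=O_p\Big(\frac{\bar s\varepsilon_n^2}{\lambda_n}+\frac{\bar s\lambda_n}{c_n}\Big).
$$

The approximation error $O(\sqrt{\bar s}\,\varepsilon_n)$ is absorbed because the sum in parentheses is at least $2\bar s\varepsilon_n$.
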